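# How Much Must Sensor Groups Overlap? Sharp Limits for Coupled Block-Term Spectrum Cartography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fu, Wang, Zhao and Hong showed that a radio map with rank-$L$ spatial loss fields can be disaggregated from $D$ individually identifiable sensor groups. Their groups form a chain in which neighbors share two frequency bands and either $L$ rows or $L$ columns of the grid. We determine how far this overlap can be reduced, for the exact model with generic real factors and at least two emitters. Our positive results keep the assumption that each group is identifiable.

Counted with multiplicity, a budget of $N_s$ shared grid lines and $N_f$ shared bands admits an identifiable design if and only if $N_s\ge L(D-1)$ and $N_f+L(N_s-L(D-1))\ge D$. Thus the known spatial overlap is optimal, whereas $\lceil D/L\rceil$ further lines remove the need for any common band. We also characterize all identifiable designs that share no columns. When each line lies in at most two groups, the bands connect the groups, and $L\ge3$, we show that $4L-3$ lines across every cut suffice and that $4L-4$ do not. Finally, for positive spatial factors, log-normal spectra and minimal spatial overlap, we bound from both sides the precision needed when fewer bands are shared.

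**Index Terms:** spectrum cartography, block-term decomposition, coupled tensor decomposition, identifiability, spanning tree packing.

## I. Introduction

Spectrum cartography estimates received power over space and frequency from scattered measurements. Its emitter-level version, called *disaggregation*, asks for the spatial loss field (SLF) and the power spectral density (PSD) of every emitter. Zhang *et al.* [1] modeled the SLFs as rank-$L$ matrices, which makes the radio map a sum of rank-$(L,L,1)$ terms (the LL1 model). Uniqueness for fully observed LL1 tensors is studied in [2], [3].

For static sensors, [1] proposes groups that each observe a subtensor. A group determines its own pieces of the emitters, but only up to order, scale and a change of basis. Overlaps between groups must remove these ambiguities. Theorem 4 of [1] does so one link at a time along a chain, and the authors point to a trade-off between spectral and spatial sampling.

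Related overlap conditions appear in fiber sampling [4] and in positive semidefinite matrix completion [6]. For the canonical polyadic model, the entry sampling scheme of [5] requires neighboring subtensors to share two indices in one mode and one index in another. These results leave open the least overlap that an arbitrary arrangement of LL1 groups needs.

**Contributions.** Our main result is the exact trade-off between spatial and spectral overlap (Theorem 2). It consists of a lower bound for every arrangement of groups and a construction that meets it for all $L$ and $D$. The exchange rate is $L$ shared bands per shared line.

The lower bound comes from a criterion that reduces identifiability for any number of emitters to two single-emitter conditions (Theorem 1). The same criterion yields a complete combinatorial test for designs without shared columns (Theorem 3). For designs in which each line lies in at most two groups, it yields a connectivity threshold that is sharp for $L\ge3$ (Theorem 4). Theorem 5 shows, for log-normal PSDs and minimal spatial overlap, that approaching the least spectral overlap has an exponential cost in precision.

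Several tools come from rigidity theory, which Singer and Cucuringu [7] connected to matrix completion. Spanning tree conditions govern Tay's body–bar frameworks [8] and the completion of Gram matrices on cluster graphs [9]. Connectivity thresholds go back to Lovász and Yemini [11], and [12] gives sufficient connectivity conditions for matrix completion. Theorem 3 uses a rank theorem of Whiteley [10], and Theorem 5 uses a subset-sum argument of Lueker [13]. The rigidity results concern a single configuration. They involve neither the matching of emitters between groups nor the unknown spectral scales.

**Notation.** We write $[D]=\{1,\dots,D\}$ and use $\circ$ for the outer product. A *line* is a row or a column of the grid. The vectors $a_i^r$ and $b_j^r$ are the transposed rows of $A_r$ and $B_r$, and $c_k^r$ is the $k$th entry of $c_r$.

## II. Problem Statement

The radio map is
$$
X=\sum_{r=1}^R T_r,\qquad T_r=(A_rB_r^\top)\circ c_r ,
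$$
where $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times L}$, $c_r\in\mathbb R^K$ and $R\ge2$. The factors have a joint absolutely continuous distribution. Almost surely their entries are algebraically independent over $\mathbb Q$, and we assume this throughout.

A *design* consists of $D\ge2$ groups. Group $d$ observes $X(\mathcal I_d,\mathcal J_d,\mathcal K_d)$, where $|\mathcal I_d|,|\mathcal J_d|\ge L$ and $\mathcal K_d\ne\emptyset$. Every row, column and band belongs to some group.

The map is *identifiable* if any $R$ real LL1 terms, of matrix rank at most $L$, whose sum fits all observations equal $T_1,\dots,T_R$ up to order. Equivalently, every global minimizer of the coupled least-squares criterion in [1] returns the true emitters. As in that criterion, no sign constraints are imposed.

A design is *locally identifiable* if each group's subtensor almost surely has a unique decomposition into $R$ such terms. By [2] (see also [3, Theorem 1.9]), this holds under the size conditions used in [1]:
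$$
|\mathcal K_d|\ge R,\qquad
\min\!\Big(\Big\lfloor\tfrac{|\mathcal I_d|}{L}\Big\rfloor,R\Big)+\min\!\Big(\Big\lfloor\tfrac{|\mathcal J_d|}{L}\Big\rfloor,R\Big)\ge R+2. \tag{1}
$$
Note that (1) implies $|\mathcal I_d|,|\mathcal J_d|\ge2L$ and $|\mathcal K_d|\ge2$.

For $P\subseteq[D]$, let $I(P)$, $J(P)$ and $K(P)$ count the rows, columns and bands used by the groups in $P$. For a partition $\mathcal P$ of a set $Q$ of groups, put
$$
e_I(\mathcal P)=\sum_{P\in\mathcal P}I(P)-I(Q),
$$
and define $e_J$ and $e_K$ likewise. The *spatial overlap* $\nu_s$ and the *spectral overlap* $\nu_f$ are the values of $e_I+e_J$ and $e_K$ on the partition of $[D]$ into single groups. An index used by $t$ groups therefore counts $t-1$ times.

The chain condition of [1, Theorem 4] forces $\nu_s\ge L(D-1)$ and $\nu_f\ge2(D-1)$.

## III. Preliminaries: Stitching the Groups

### A. Stitching Equations

A *labeling* is a map $r:[D]\to[R]$. Suppose that an LL1 term $\widehat T$ agrees with $T_{r(d)}$ on each group $d$. The observed block of each SLF has rank $L$. Hence, on group $d$, the factors of $\widehat T$ are
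$$
\hat a_i=F_d^\top a_i^{r(d)},\qquad \hat b_j=\lambda_dF_d^{-1}b_j^{r(d)},\qquad \hat c_k=c_k^{r(d)}/\lambda_d
$$
for some invertible $F_d$ and some $\lambda_d\neq0$. A row $i$, column $j$ or band $k$ shared by groups $d$ and $e$ then gives
$$
F_d^\top a_i^{r(d)}=F_e^\top a_i^{r(e)}, \tag{2a}
$$
$$
\lambda_dF_d^{-1}b_j^{r(d)}=\lambda_eF_e^{-1}b_j^{r(e)}, \tag{2b}
$$
$$
c_k^{r(d)}/\lambda_d=c_k^{r(e)}/\lambda_e. \tag{2c}
$$

Conversely, every solution of (2) defines such a term. We may normalize $F_d=\mathrm{Id}$ and $\lambda_d=1$ in any one group. A solution is *trivial* if $r(d)$, $F_d$ and $\lambda_d$ do not depend on $d$. This happens exactly when $\widehat T$ is a true term.

In a locally identifiable design, every term of an exact fit has a labeling. Such a design is therefore identifiable whenever (2) has only trivial solutions.

### B. Dimensions

Let $\mathcal X$ be the irreducible variety of complex LL1 terms. Its dimension is
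$$
\dim\mathcal X=L(I+J)+K-(L^2+1). \tag{3}
$$
Let $\pi_P$ restrict a term to the groups in $P$, let $\mathcal Y_P$ be the closure of $\pi_P(\mathcal X)$, and put $\rho(P)=\dim\mathcal Y_P$. The function $\rho$ is subadditive.

A *cut* is a partition $\{P,P^c\}$ of $[D]$ into two nonempty sets. We call it *free* if
$$
\rho(P)+\rho(P^c)=\rho([D]).
$$

A point of an irreducible variety over $\mathbb Q$ is *generic* if the transcendence degree of its coordinates equals the dimension of the variety.

**Lemma 1.** *Let $\pi:\mathcal U\to\mathcal V$ be a dominant polynomial map of irreducible varieties, all defined over $\mathbb Q$. Every generic point of $\mathcal V$ has a preimage. If some real generic $x\in\mathcal U$ is the only real preimage of $\pi(x)$, then $\dim\mathcal U=\dim\mathcal V$ and every real generic point of $\mathcal V$ has a real preimage.*

*Proof.* Field automorphisms of $\mathbb C$ act transitively on the generic points of $\mathcal V$. Their fibers therefore have equal cardinality, and they are nonempty because $\pi$ maps generic points to generic points.

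If $\dim\mathcal U>\dim\mathcal V$, the constant rank theorem gives infinitely many real preimages of $\pi(x)$. So the dimensions agree and generic fibers are finite. Nonreal preimages of a real point come in conjugate pairs. The fiber over $\pi(x)$ thus has odd size, and so does every generic fiber. An odd fiber over a real point contains a real point. ∎

## IV. Main Results

### A. A Criterion for Arbitrary Designs

**Theorem 1.** *If the radio map is identifiable, then:*

*(a) each $T_r$ is the only real LL1 term with restriction $\pi_{[D]}(T_r)$;*

*(b) no cut is free.*

*For a locally identifiable design, (a) and (b) are also sufficient.*

The proof is given in Appendix A. Condition (a) says that one emitter can be stitched together. Condition (b) says that a single emitter's data satisfy some constraint across every cut. One such constraint is enough to tell any number of emitters apart.

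We first apply the criterion to chains.

**Proposition 1.** *Consider a locally identifiable design in which only consecutive groups share indices. It is identifiable if and only if every link, with $\alpha$ shared rows, $\beta$ shared columns and $\kappa$ shared bands, satisfies:*

1. *$\max(\alpha,\beta)\ge L$;*
2. *$\kappa\ge1$ or $\min(\alpha,\beta)\ge1$;*
3. *$L(\alpha+\beta)+\kappa\ge L^2+2$.*

The proof is also in Appendix A. For $L\ge2$, up to exchanging rows and columns, the minimal links $(\alpha,\beta,\kappa)$ are
$$
(L,0,2),\qquad (L+1,0,1),\qquad (L,1,0).
$$
The first is the condition of [1]. The last uses no common band.

### B. The Exact Spectral–Spatial Trade-Off

A chain pays for a separate consistency check at every link. Other designs can make one check serve all groups.

**Theorem 2.** *Fix $L\ge1$, $R\ge2$, $D\ge2$ and any group sizes satisfying (1). Let $N_s$ and $N_f$ be nonnegative integers. An almost surely identifiable design with these group sizes, $\nu_s\le N_s$ and $\nu_f\le N_f$ exists if and only if*
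$$
N_s\ge L(D-1)\qquad\text{and}\qquad N_f+L\big(N_s-L(D-1)\big)\ge D. \tag{4}
$$
*Moreover, every design whose overlaps $(\nu_s,\nu_f)$ violate (4) is almost surely not identifiable, whether or not it satisfies (1).*

The proof, including the construction, is given in Appendix B. The dimensions $I,J,K$ are determined by the group sizes and the overlaps.

**Remark 1.** The spatial overlap $L(D-1)$ of [1] cannot be lowered, even if every group senses every band. At that spatial overlap, the spectral overlap can be lowered from $2(D-1)$ to exactly $D$. Groups with pairwise disjoint bands need exactly $L(D-1)+\lceil D/L\rceil$ lines.

For example, take $L=4$ and $D=16$. The chain condition needs 60 lines and 30 bands. Theorem 2 needs 60 lines and 16 bands, or 64 lines and no band.

**Remark 2.** The lower bound does not assume local identifiability. It therefore also covers the designs of [1, Theorem 5], in which only one group is required to be identifiable.

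### C. Groups That Share Rows

When no column is shared, identifiability can be read from the overlap pattern.

**Theorem 3.** *Consider a locally identifiable design whose column sets are pairwise disjoint. It is identifiable if and only if both of the following hold.*

*(i) Every partition $\mathcal P$ of $[D]$ satisfies*
$$
e_I(\mathcal P)\ge L(|\mathcal P|-1),\qquad e_K(\mathcal P)\ge|\mathcal P|-1 .
$$

*(ii) No cut is refined both by a partition with equality in the first inequality and by a partition with equality in the second.*

The proof is given in Appendix C.

**Remark 3.** Suppose that each index lies in at most two groups, and view shared indices as edges between groups. By the Tutte–Nash-Williams theorem [14], condition (i) says that the row graph contains $L$ edge-disjoint spanning trees and that the band graph is connected. Condition (ii) holds, for instance, if the band graph is 2-edge-connected.

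For $D\ge\max(2L,3)$, take $L$ edge-disjoint Hamiltonian paths as the row graph and a cycle as the band graph. This design attains $(\nu_s,\nu_f)=(L(D-1),D)$, although no two groups share more than one row and one band.

### D. Groups That Share Rows and Columns

When both kinds of lines are shared, the equations (2) are nonlinear. A sharp connectivity condition is still available. We say that *the bands connect the groups* if some band is shared across every cut.

**Theorem 4.** *Consider a locally identifiable design in which each line lies in at most two groups and the bands connect the groups. If at least $4L^2/(L+1)$ lines are shared across every cut, then the map is identifiable.*

*For $L\ge3$, this requirement amounts to $4L-3$ lines, and it is best possible. There are designs with at least $4L-4$ lines across every cut that are not identifiable, even when all groups sense all bands.*

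The proof is given in Appendix D. Unlike the chain condition, Theorem 4 does not ask any particular pair of groups to share $L$ lines.

## V. Matching Emitters at Finite Precision

For a given labeling, the designs of Theorem 2 are stitched by the explicit formulas in Appendix B. Finding the right labeling may require a search, and wrong labelings may fit almost exactly. We quantify this at minimal spatial overlap. Write
$$
\nu_s=L(D-1),\qquad \nu_f=D-1+s. \tag{5}
$$
The chain of [1] has $s=D-1$, while Theorem 2 allows $s=1$.

**Theorem 5.** *Let the spatial factors have positive entries. Let the variables $\log c_k^r$ be independent standard Gaussians, independent of the spatial factors. There are absolute constants $c,C>0$ such that the following hold for $1\le s\le D-1$.*

*(1) Take any almost surely identifiable design satisfying (5), and put $\delta=Ce^{-cD/s}$. With probability at least $1-\delta$, there are $R$ real LL1 terms that reproduce every group's terms, up to order, within entrywise factors $e^{\pm\delta}$. One of these terms follows emitter 1 in some groups and emitter 2 in the others. Their sum reproduces every sample within a factor $e^{\pm\delta}$.*

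*(2) For group sizes satisfying (1) and $|\mathcal K_d|\ge4$, some identifiable design satisfying (5) has the following property for every $\delta>0$. Suppose that each group reports its $R$ PSD segments in unknown order, with unknown positive scales and entrywise errors within $e^{\pm\delta}$. Then at most $sR^{D/s+2}$ scalar tests match all reports correctly, with probability at least $1-4\delta DR^{D/s+2}$.*

The proof is given in Appendix E.

**Remark 4.** Fix $R$, and let the relative error be $D^{-a}$ for a constant $a>1$. Under the assumptions of Theorem 5, the spectral overlap needed to exclude wrongly matched fits is $D+\Theta(D/\log D)$. The spectral overlap of [1] can thus be nearly halved with polynomial precision and polynomially many tests. Reaching $\nu_f=D$ requires exponential precision.

## VI. Conclusion

For generic LL1 radio maps observed by identifiable sensor groups, we found the exact region of feasible spatial and spectral overlaps. The spatial requirement of [1] is optimal. Its spectral requirement can be nearly halved, or removed at the price of $\lceil D/L\rceil$ lines. Three questions remain open here: a combinatorial test for every design that shares both rows and columns, the exact threshold in Theorem 4 for $L=2$, and the precision needed by designs without common bands.

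## Appendix A: Proofs of Theorem 1 and Proposition 1

**Necessity in Theorem 1.** If (a) fails, replacing one term gives a second solution. Assume that (a) holds and that $\{P,P^c\}$ is free. Then $\mathcal Y_{[D]}\subseteq\mathcal Y_P\times\mathcal Y_{P^c}$ are irreducible varieties of equal dimension, so they coincide. The points
$$
(\pi_PT_1,\ \pi_{P^c}T_2),\qquad(\pi_PT_2,\ \pi_{P^c}T_1)
$$
are real and generic in this product. By (a) and Lemma 1, they have real preimages $\widehat T_1$ and $\widehat T_2$. Their sum agrees with $T_1+T_2$ on every group. Neither is a true term, because distinct true terms differ on every group. Hence the map is not identifiable.

**Sufficiency in Theorem 1.** Let $\widehat T$ be a term of an exact fit, and let $P_r$ be the set of groups in which it has label $r$. Different emitters have algebraically independent factors. Thus $\pi_{[D]}\widehat T\in\mathcal Y_{[D]}$ has transcendence degree $\sum_r\rho(P_r)$. If some $P=P_r$ is nonempty and proper, then
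$$
\rho([D])\ge\sum_r\rho(P_r)\ge\rho(P)+\rho(P^c),
$$
so the cut $\{P,P^c\}$ is free. By (b), the labeling is therefore constant, and by (a), $\widehat T$ is a true term. Local identifiability shows that each true term occurs once. ∎

**Proof of Proposition 1.** For a constant labeling, the equations of link $(d,d+1)$ involve only $M=F_{d+1}F_d^{-1}$ and $\mu=\lambda_{d+1}/\lambda_d$. A shared row gives $a_i^\top M=a_i^\top$, a shared column gives $Mb_j=\mu b_j$, and a shared band gives $\mu=1$.

If $\alpha,\beta<L$, choose small nonzero vectors $u$ and $v$ orthogonal to the shared $a_i$ and $b_j$, respectively. Then $M=\mathrm{Id}+uv^\top$, $\mu=1$ is a second solution. If $\alpha\ge L$, then $M=\mathrm{Id}$, and $\mu=1$ is forced exactly when $\beta+\kappa\ge1$. If $\beta\ge L$, then $M=\mu\,\mathrm{Id}$, and $\mu=1$ is forced exactly when $\alpha+\kappa\ge1$. So (a) is equivalent to conditions 1 and 2 on all links. Assume these conditions.

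If condition 3 fails on a link, bound $\rho$ on each side of it by formula (3). This gives $\rho(P)+\rho(P^c)\le\dim\mathcal X=\rho([D])$, so the cut is free.

If condition 3 holds on every link, then (3) gives
$$
\rho(\{d\})+\rho(\{d+1\})-\rho(\{d,d+1\})\ge L(\alpha+\beta)+\kappa-(L^2+1)>0 .
$$
The sufficiency argument above, applied to each pair, shows that consecutive labels agree. ∎

## Appendix B: Proof of Theorem 2

### A. Lower Bound

Suppose that the map is identifiable. By Theorem 1(a), the matrix $A_1B_1^\top$ is the only real matrix of rank at most $L$ with its observed blocks. Lemma 1 gives
$$
L(I+J-L)\le\sum_dL(|\mathcal I_d|+|\mathcal J_d|-L),
$$
that is, $\nu_s\ge L(D-1)$.

Likewise $\rho([D])=\dim\mathcal X$. Theorem 1(b) and subadditivity give $\sum_d\rho(\{d\})>\rho([D])$. By (3), this reads
$$
L\nu_s+\nu_f\ge(L^2+1)(D-1)+1,
$$
which is the second inequality in (4). Both inequalities persist when the budgets increase.

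### B. Construction

We divide the path $1,2,\dots,D$ into consecutive segments, which meet at their end groups. We also sort the groups into *clusters*, with group 1 starting the first cluster. Each cluster with at least two groups has $L$ rows common to all its members. All shared indices introduced below are distinct.

- A *band segment* is one link $(p,p+1)$. Its two groups share one band, and $p+1$ joins the cluster of $p$.
- A *column segment* is $p,p+1,\dots,p+\ell$, where $1\le\ell\le L$. The groups $p+2,p+4,\dots$ join the cluster of $p$, and $p+1,p+3,\dots$ start a new cluster. Each link carries one shared column. The last link also carries one shared row and $L-\ell$ *spare* columns.

The band or the non-spare column on a link is its *tie*. With $m$ column segments there are $m+1$ clusters, so the spatial overlap is
$$
L(D-1-m)+m(L+1)=L(D-1)+m .
$$

Put $m_0=N_s-L(D-1)$. We choose the segments and close the ties into a ring as follows.

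1. **$N_f\ge1$.** By (4), the $D-1$ links can be covered by at most $N_f-1$ band segments and at most $m_0$ column segments. Add a closing band between groups $D$ and 1.
2. **$N_f=0$ and $L$ divides $D-1$.** Use $(D-1)/L\le m_0-1$ column segments. Add a closing column between groups $D$ and 1.
3. **$N_f=0$ and $L$ does not divide $D-1$.** Use $\lceil(D-1)/L\rceil\le m_0$ column segments, the last of length $\ell<L$. Move one spare column of the last segment so that it joins group 1 to the last group of the new cluster. That group is $D$ if $\ell$ is odd, and $D-1$ if $\ell$ is even.

The ring contains every group, except that it omits group $D$ in case 3 with $\ell$ even.

Each group uses at most two shared bands, $2L$ shared columns and $L+2$ shared rows. For $L=1$, a group with two single rows is alone in its cluster, so no group uses more than two shared rows. The construction therefore fits any sizes satisfying (1). All remaining indices are private.

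### C. Solving the Stitching Equations

Take a solution of (2) with any labeling, normalized in group 1. Inside a cluster, (2a) gives $F_d=E_dF$. Here $F$ is the matrix of the cluster's first group, and $E_d$ is an invertible rational function of the factors on the cluster's common rows. In the first cluster, $F=\mathrm{Id}$. We determine $F$ in the other clusters in order.

A new cluster is joined to earlier clusters by one row and $L$ columns. For each of these lines, let $d$ be its old group and $e$ its new group. For the row, put
$$
x=F_d^\top a^{r(d)},\qquad \tilde x=E_e^\top a^{r(e)}.
$$
For the $t$th column, put
$$
u_t=F_d^{-1}b_t^{r(d)},\qquad \tilde u_t=E_e^{-1}b_t^{r(e)},\qquad \mu_t=\lambda_d/\lambda_e .
$$
Equations (2a) and (2b) become $F^\top\tilde x=x$ and $\tilde u_t=\mu_tFu_t$. Hence
$$
\mu_t=\frac{\tilde x^\top\tilde u_t}{x^\top u_t},\qquad
F=\Big[\frac{\tilde u_1}{\mu_1},\dots,\frac{\tilde u_L}{\mu_L}\Big]\,[u_1,\dots,u_L]^{-1}. \tag{6}
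$$
These expressions are well defined, because the factors on the $L+1$ lines are algebraically independent over all the matrices $F_d$ and $E_e$ used here.

Thus every $F_d$ is a rational function of the true factors, depending only on the labeling. The same holds for the ratio of the $\lambda$'s across each tie. It is given by (6), by (2c), or, for the closing column in case 2, by one coordinate of (2b). The ties connect all groups, so each labeling has at most one normalized solution. For a constant labeling, this solution is trivial.

### D. Excluding Nonconstant Labelings

Let $H$ be the product of these ratios around the ring. A solution requires $H=1$. Since the factors are algebraically independent, this must be an identity of rational functions.

Suppose that the labels on the ring are not all equal. Then they differ across some link $(d,d+1)$ of the ring. Multiply the factor of emitter $r(d)$ on this link's tie by a scalar $\tau$. If the tie is a column, formula (6) shows that its $\mu_t$ changes by $\tau^{\pm1}$, while $F$ and all other ratios are unchanged. If the tie is a band, again only its own ratio changes, by $\tau^{\pm1}$. So $H$ changes by $\tau^{\pm1}$, a contradiction.

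It remains to treat case 3 with $\ell$ even, where the ring has label $r$ and group $D$ has label $r'\ne r$. All ratios before the last segment equal 1. The single row of the last segment has old group $D$, so $x=F_D^\top a^{r'}$ and $\tilde x=a^r$. By (6),
$$
H=\prod_t\left(\frac{(a^r)^\top b_t^r}{x^\top b_t^r}\right)^{\pm1},
$$
where $t$ runs over the $\ell$ ring columns of the last segment. The vector $a^{r'}$ enters only through $x$, so $x$ can be varied freely. Since $L>\ell\ge2$, the linear forms $x\mapsto x^\top b_t^r$ are pairwise nonproportional. Hence $H$ is not constant, a contradiction.

So (2) has only trivial solutions, and the design is identifiable. ∎

## Appendix C: Proof of Theorem 3

We use Whiteley's theorem [10] in the following form. Let the vectors $a_i\in\mathbb R^L$ be generic, and let $E$ be a set of pairs $(i,d)$. Consider the equations $z_i=a_i^\top f_d$, $(i,d)\in E$, in the unknowns $z_i\in\mathbb R$ and $f_d\in\mathbb R^L$. They are independent if and only if every nonempty $E'\subseteq E$ satisfies
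$$
|E'|\le g(E'):=\#\text{rows}(E')+L\cdot\#\text{groups}(E')-L .
$$
By the rank formula for a Dilworth truncation [14], the rank of the system is the minimum of $\sum g(E')$ over partitions of $E$. Merging two parts that involve a common group does not increase this sum. It therefore suffices to consider partitions of the groups.

For $P\subseteq[D]$, let $w(P)$ be the dimension of the space of tuples $(f_d)_{d\in P}$ satisfying $a_i^\top f_d=a_i^\top f_e$ on all shared rows. Let $\omega(P)$ be the number of components of $P$ under band sharing. The rank formula, applied to the rows and, with $L=1$, to the bands, gives
$$
w(P)=\max_{\mathcal P}\big(L|\mathcal P|-e_I(\mathcal P)\big),\qquad
\omega(P)=\max_{\mathcal P}\big(|\mathcal P|-e_K(\mathcal P)\big), \tag{7}
$$
where $\mathcal P$ ranges over partitions of $P$.

No column is shared, so (2b) is absent. For a constant labeling, each column of $(F_d)$ solves the linear system above, and $\lambda_d$ is constant on band components. Thus Theorem 1(a) holds exactly when $w([D])=L$ and $\omega([D])=1$. By (7), this is condition (i).

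The same description shows that the solutions of (2) on $P$ form a set of dimension $Lw(P)+\omega(P)$. This set is a generic fiber of the map from factors to observations. Hence
$$
\rho(P)=L\big(I(P)+J(P)\big)+K(P)-Lw(P)-\omega(P).
$$
The quantities $e_I$ and $e_K$ add under refinement. Under (i), we therefore obtain from (7)
$$
\rho(P)+\rho(P^c)-\rho([D])
=L\min_{\mathcal P}\big[e_I(\mathcal P)-L(|\mathcal P|-1)\big]+\min_{\mathcal P}\big[e_K(\mathcal P)-(|\mathcal P|-1)\big],
$$
with both minima taken over refinements of the cut. Both are nonnegative, so the cut is free exactly when both vanish. Thus Theorem 1(b) is condition (ii). ∎

## Appendix D: Proof of Theorem 4

**Step 1: the spatial equations.** We show that every complex solution of (2a) and (2b) with all $\lambda_d=1$ is trivial.

Sort the groups into classes according to the pair $(r(d),F_d)$, and suppose that there are $t\ge2$ classes. Let $e_I$ and $e_J$ count the rows and columns joining different classes. Replacing $F_d$ by $F_d^{-\top}$ exchanges rows and columns, so assume $e_I\ge e_J$. The cut condition gives $e_I+e_J\ge2L^2t/(L+1)$. Therefore
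$$
Le_I+e_J\ge\tfrac{L+1}{2}(e_I+e_J)\ge L^2t. \tag{8}
$$

View these rows as edges between classes. If a set of edges is a union of $L$ forests, its equations (2a) are linearly independent, even after $F$ is fixed in one class. To see this, specialize the row vectors of all emitters on the $h$th forest to the $h$th unit vector. By Nash-Williams' forest covering theorem [14], one of two cases occurs.

*Case 1: the edges form $L$ forests.* After normalization, the matrices $F_d$ lie in an affine space of dimension $L^2(t-1)-Le_I$, defined over the field generated by the $A_r$.

Each of the $e_J$ columns imposes, through (2b), a nontrivial linear relation on its own entries of the $B_r$. The coefficients are rational in the $F_d$. Since the entries of the $B_r$ are algebraically independent over the $A_r$, the $F_d$ must have transcendence degree at least $e_J$ over that field. Hence $e_J\le L^2(t-1)-Le_I$, contradicting (8).

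*Case 2: some set of edges on a set $Q$ of classes has more than $L(|Q|-1)$ elements.* Take a minimal such set. Deleting any one of its edges leaves $L$ edge-disjoint spanning trees of $Q$. After normalization, these determine the matrices on $Q$ rationally from the factors on the remaining rows.

If the deleted edge joined different labels, its equation (2a) would be an algebraic relation among independent variables. So all labels on $Q$ agree. The unique normalized solution on $Q$ is then $F_d=\mathrm{Id}$, contradicting the distinctness of the classes.

**Step 2: the bands.** For a constant labeling, (2c) and band connectivity make $\lambda_d$ constant. Step 1 then gives Theorem 1(a).

Let $\sigma(P)$ be the transcendence degree of the entries of $A_1B_1^\top$ observed by $P$. The samples of $T_1$, together with one PSD value in each band component, determine these entries and all observed PSD values. Thus
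$$
\rho(P)\ge\sigma(P)+K(P)-\omega(P).
$$
The scaling ambiguity gives $\rho([D])\le\sigma([D])+K-1$. Band connectivity gives $K(P)+K(P^c)-K\ge\omega(P)+\omega(P^c)-1$. Together,
$$
\rho(P)+\rho(P^c)-\rho([D])\ge\sigma(P)+\sigma(P^c)-\sigma([D])\ge0 .
$$

Suppose that the cut is free. Then the variety of observed SLF blocks is the product of the corresponding varieties for $P$ and $P^c$. By Lemma 1, some complex matrix of rank $L$ agrees with $A_1B_1^\top$ on $P$ and with $A_2B_2^\top$ on $P^c$. This contradicts Step 1, so Theorem 1(b) holds.

**Step 3: sharpness.** We have $4L^2/(L+1)=4L-4+4/(L+1)$, whose ceiling is $4L-3$ for $L\ge3$.

Place $D>L^2$ groups on a ring, and let neighbors share $L-1$ rows and $L-1$ columns. Every cut is crossed by at least $4L-4$ lines. On link $d$, choose nonzero vectors $u_d$ and $v_d$ orthogonal to the shared vectors $a_i^1$ and $b_j^1$, respectively.

The $D$ matrices $u_dv_d^\top$ are linearly dependent. Hence there are matrices $G_d$, not all equal, such that $G_{d+1}-G_d$ is a multiple of $u_dv_d^\top$ all around the ring. The perturbations
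$$
\dot a_i=G_d^\top a_i^1,\qquad \dot b_j=-G_db_j^1
$$
are consistent on shared lines. They change no observed entry to first order, but they do change $A_1B_1^\top$, because the $G_d$ are not all equal. So $\rho([D])<\dim\mathcal X$ for any choice of bands. By Lemma 1, Theorem 1(a) fails. ∎

## Appendix E: Proof of Theorem 5

**Part (1).** Since $\nu_s=L(D-1)$, the variety of matrices of rank at most $L$ has the same dimension as the product of the $D$ block varieties. By identifiability and Lemma 1, every generic real tuple of rank-$L$ blocks extends to a real rank-$L$ matrix. We may thus select any emitter's SLF block in each group and rescale it by a nonzero rational function of the PSDs. Only (2c) restricts the labeling.

Consider the incidence graph between groups and shared bands. It is connected, since otherwise one PSD could be rescaled on one component. Every group has degree at least two, since otherwise two emitters could be exchanged in that group.

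This graph has cycle rank $s$. For $s=1$ it is a cycle. For $s>1$ it has at most $2(s-1)$ vertices of degree above two, joined by at most $3(s-1)$ paths. In either case it contains a sequence
$$
k_0,d_1,k_1,\dots,d_\ell,k_\ell,\qquad \ell\ge D/(3s)-1,
$$
whose groups $d_t$ and inner bands have degree two. We allow $k_0=k_\ell$.

Put $\gamma_k=\log(c_k^2/c_k^1)$ and $w_t=\gamma_{k_t}-\gamma_{k_{t-1}}$. For odd $t<\ell$, these are $n=\lfloor\ell/2\rfloor$ independent $N(0,4)$ variables. Let $U$ be a nonempty set of such indices, and let $\eta=\sum_{t\in U}w_t$.

Exchange emitters 1 and 2 in the groups $d_t$ with $t\in U$. Choose the scales successively so that (2c) holds at $k_0,\dots,k_{\ell-1}$. The only remaining discrepancy is in group $d_\ell$ and band $k_\ell$, where the two terms are off by factors $e^{\pm\eta}$. By positivity, the samples are off by at most a factor $e^{|\eta|}$. It remains to find $U$ with $|\eta|$ exponentially small.

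We follow Lueker's argument [13]. Renumber the variables as $w_1,\dots,w_n$, and let $p\in(0,1)$ bound their density from below on $[-1,1]$. For $\varepsilon\le1/2$, define
$$
Z_0=[-\varepsilon,\varepsilon],\qquad Z_t=\big(Z_{t-1}\cup(Z_{t-1}+w_t)\big)\cap[-\tfrac12,\tfrac12].
$$
Every point of $Z_t$ is within $\varepsilon$ of a subset sum of $w_1,\dots,w_t$. The measure $z_t$ of $Z_t$ satisfies
$$
z_{t-1}\le z_t\le2z_{t-1},\qquad \mathbb E[z_t-z_{t-1}\mid w_1,\dots,w_{t-1}]\ge p\,z_{t-1}(1-z_{t-1}).
$$
So while $z_{t-1}\le1/2$, the measure grows by a factor of at least $1+p/4$ with conditional probability at least $p/4$.

Take $\varepsilon=e^{-c_1n}$ for a sufficiently small absolute constant $c_1>0$. Chernoff's inequality gives $z_{\lfloor n/2\rfloor}>1/2$, except with probability $e^{-\Omega(n)}$. Each remaining variable then satisfies $-w_t\in Z_{\lfloor n/2\rfloor}$ independently with probability at least $p/2$. One success gives a nonempty $U$ with $|\eta|\le\varepsilon$. Enlarging $C$ covers bounded $n$, which proves part (1).

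**Part (2).** Let all groups share the same $L$ rows and no other line. Divide the path $1,\dots,D$ into $s$ segments of at most $D/s+2$ groups each. Put one band on each link, and close each segment into a ring with one more band. This design satisfies (5). Its band graph is 2-edge-connected, so it is identifiable by Theorem 3.

On a ring of $\ell$ groups, select one report from each group. Add the logarithms of the ratios between each report's outgoing and incoming bands. The unknown scales cancel, and the errors contribute at most $2\ell\delta$. Accept the selection if the sum has absolute value at most $2\ell\delta$.

A selection from a single emitter has error-free sum zero and is accepted. Any other selection changes emitter at least twice, so its error-free sum is a centered Gaussian of variance at least 4. It can be accepted only if this sum is at most $4\ell\delta$ in absolute value, which has probability at most $2\ell\delta$.

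There are at most $R^{D/s+2}$ selections per ring, and the ring lengths sum to $D-1+s\le2D$. A union bound completes the proof. ∎

## References

[1] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1911.12468.

[2] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020; arXiv:1808.02423.

[4] M. Sørensen and L. De Lathauwer, "Fiber sampling approach to canonical polyadic decomposition and application to tensor completion," *SIAM J. Matrix Anal. Appl.*, vol. 40, 2019.

[5] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Akçakaya, "Tensor completion from regular sub-Nyquist samples," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1903.00435.

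[6] W. E. Bishop and B. M. Yu, "Deterministic symmetric positive semidefinite matrix completion," in *Proc. NIPS*, 2014.

[7] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[8] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[9] B. Jackson, T. Jordán, and S. Tanigawa, "Combinatorial conditions for the unique completability of low-rank matrices," *SIAM J. Discrete Math.*, vol. 28, 2014.

[10] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.

[11] L. Lovász and Y. Yemini, "On generic rigidity in the plane," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[12] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs," arXiv:2511.00298, 2025.

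[13] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures Algorithms*, vol. 12, 1998.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, chs. 48 and 51.
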